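# How Well Can the Posterior Median Be Learned in Sparse Normal Mean Models?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study empirical Bayes estimation of $p$ normal means under absolute loss. The means are drawn from a prior with an atom at zero and a fixed number $d$ of normal components, whose weights, centers and variances are unknown. The normal components have total weight at most a known $\omega=s/p$. For $d=1$ we find three regimes for the minimax regret against the oracle posterior median. Its exact order is $s^{3/4}/\sqrt{\log(p/s)}$ when $\omega$ is bounded above by a constant smaller than $1/2$ and $s$ exceeds a power of $\log p$. It is $p^{5/6}$ for fixed $\omega$ strictly between $1/2$ and $\omega_*=1/\{2\Phi(\sqrt3)\}\approx0.5217$, and $p^{7/8}$ for fixed $\omega>\omega_*$. For $d\ge2$ the order is $p^{1-1/(8d)}$ for fixed $\omega>\omega_*$, and $s^{1-1/(8d-4)}$ when both $s$ and $p/s$ exceed a power of $\log p$. No boundedness or separation of the components is assumed.

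**Keywords:** Absolute loss, Empirical Bayes, Minimax regret, Mixture modeling, Posterior median, Sparse normal mean

## 1 Introduction

Suppose that we observe
$$X_i=\mu_i+\epsilon_i,\qquad \epsilon_i\overset{i.i.d.}{\sim}N(0,1),\qquad 1\le i\le p,$$
and that many of the means are zero. Johnstone and Silverman (2004) estimate the means by the posterior median under a fitted spike-and-slab prior. Zhang and Bhattacharya (2017, ZB hereafter) let the data choose the center and scale of the slab, and extend the slab to a finite mixture. Their posterior median is sparse, and it gives the smallest $\ell_1$ losses in their simulations. Their guarantee for tuning, however, concerns the posterior mean and squared loss. For a slab of fixed scale, their Theorem 2.2 shows that SURE estimates the risk per coordinate within $O_p\{(\log p)^{3/2}/\sqrt p\}$, uniformly over a large range of weights and centers.

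We ask how far such a guarantee can be carried over to the posterior median, under the loss for which it is the Bayes rule. With one normal slab of unknown weight, center and scale, the best possible regret per coordinate is of order $p^{-1/8}$, even when the prior family is correctly specified. With $d$ slabs it is $p^{-1/(8d)}$. The loss function is responsible. The priors in these lower bounds are uniformly sub-Gaussian, and for such priors the squared error regret per coordinate is $O\{(\log p)^5/p\}$ (Jiang and Zhang, 2009). We also determine how sparsity changes the answer. In the two component model of ZB the exponent jumps twice as the proportion of signals grows, at $1/2$ and at $1/\{2\Phi(\sqrt3)\}$.

For nonparametric priors, Xie (2026) shows that posterior quantiles can be estimated only at logarithmic rates. For finite mixtures, the closest results concern parameter estimation; see Hardt and Price (2015), Ho and Nguyen (2016) and Wu and Yang (2020). The exponent $1/8$ occurs in the overfitted models of Ho and Nguyen. The Wasserstein rate $n^{-1/(8k-4)}$ for $k$ normal components with unequal variances is given in arXiv:2612.46005; see also arXiv:2612.49006.

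These results do not determine the regret, because priors with very different parameters can have the same posterior median. Our lower bounds need moment matching priors whose medians differ. Our upper bounds must hold over an unbounded parameter space and scale with $s$ rather than $p$. We borrow three tools: the count of zeros of Kalai, Moitra and Valiant (2010), the Hellinger bound for matching moments in Hardt and Price (2015), and the comparison of measures through polynomial interpolation in Wu and Yang (2020).

Section 2.1 defines the regret. Sections 2.2 and 2.3 give the results for two component and finite mixture priors, and Section 2.4 describes an estimator that attains the rates. All proofs are in the appendix.

## 2 Sparse normal mean models under absolute loss

### 2.1 Mixture priors and the regret

Let $\phi$ and $\Phi$ be the standard normal density and distribution function. For $1/p\le\omega\le1$, let $\mathcal G_d(\omega)$ be the set of priors
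$$G=w_0\delta_0+\sum_{j=1}^d w_jN(c_j,\tau_j),\qquad c_j\in\mathbb R,\quad\tau_j>0,\quad \sum_{j=1}^dw_j\le\omega .$$
The means are drawn independently from $G$, so $s=p\omega$ bounds the expected number of signals. The marginal density is $m_G=\phi*G$. The posterior median $\delta(x;G)$ minimizes the convex function
$$a\mapsto\ell_G(x,a)=\int|a-u|\,\phi(x-u)\,dG(u).$$
The minimax total regret is
$$\mathcal R_d(p,\omega)=\inf_{\hat\mu}\sup_{G\in\mathcal G_d(\omega)}\mathbb E_G\sum_{i=1}^p\big\{|\hat\mu_i-\mu_i|-|\delta(X_i;G)-\mu_i|\big\},$$
where the infimum is over all estimators.

Throughout, $L=\log p$ and $p$ is sufficiently large. The constants $C$, and those implied by $\lesssim$ and $\asymp$, depend only on $d$ and on quantities declared fixed. They may change from line to line.

### 2.2 Two component mixture priors

**Theorem 2.1.** *Let $\omega_*=1/\{2\Phi(\sqrt3)\}$.*

1. *Fix $\omega_0<1/2$. There is a constant $A$ such that, uniformly over $L^A\le s\le\omega_0p$,*
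$$\mathcal R_1(p,\omega)\asymp \frac{s^{3/4}}{\sqrt{\log(p/s)}}.$$
2. *For fixed $\omega\in(1/2,\omega_*)$, $\mathcal R_1(p,\omega)\asymp p^{5/6}$.*
3. *For fixed $\omega\in(\omega_*,1]$, $\mathcal R_1(p,\omega)\asymp p^{7/8}$.*

The third regime is illustrated by the priors
$$\tfrac25\delta_0+\tfrac35N(5\varepsilon,15\varepsilon^2)\qquad\text{and}\qquad\tfrac47\delta_0+\tfrac37N(7\varepsilon,7\varepsilon^2).$$
They share three moments, so they cannot be told apart reliably when $\varepsilon$ is a small multiple of $p^{-1/8}$. The first has a median of order $\varepsilon$, and the second has median zero.

Below $\omega_*$, priors with different medians can share only two moments. Below $1/2$, a slab concentrated near zero no longer moves the median. The difficulty then comes from observations near the threshold, where the posterior median depends on the standard deviation of the slab. In the least favorable case these form a fraction of order $1/\sqrt{\log(p/s)}$ of the signals.

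### 2.3 Finite mixture priors

**Theorem 2.2.** *Fix $d\ge2$.*

1. *Fix $\omega_0<1/2$. There is a constant $A$ such that, uniformly over $1\le s\le\omega_0p$,*
$$s^{1-1/(8d-4)}\lesssim\mathcal R_d(p,\omega)\lesssim L^As^{1-1/(8d-4)}.$$
*The factor $L^A$ can be dropped when $L^A\le s\le p/L^A$.*
2. *For fixed $\omega\in(\omega_*,1]$, $\mathcal R_d(p,\omega)\asymp p^{1-1/(8d)}$.*

The lower bounds also apply to fixed mean vectors, which is the setting of Theorem 2.2 of ZB.

**Corollary 2.1.** *For fixed $d\ge1$ and every estimator $\hat\mu$,*
$$\sup_{\mu\in\mathbb R^p}\frac1p\Big\{\mathbb E_\mu\|\hat\mu-\mu\|_1-\inf_{G\in\mathcal G_d(1)}\mathbb E_\mu\sum_i|\delta(X_i;G)-\mu_i|\Big\}\gtrsim p^{-1/(8d)}.$$

Indeed, the average of the expression in braces over $\mu_i\overset{i.i.d.}{\sim}G$ is at least the regret at $G$. Hence no method of tuning these posterior medians has $\ell_1$ regret per coordinate close to $p^{-1/2}$.

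**Remark 2.1.** We do not determine the rates at $\omega\in\{1/2,\omega_*\}$ for $d=1$, or on $[1/2,\omega_*]$ for $d\ge2$. Double exponential slabs and adaptation to $\omega$ are not treated.

### 2.4 A posterior median attaining the rates

Put $B=4\sqrt L$. Let $t=[2\log\{(1-\omega)/\omega\}]^{1/2}$ if $\omega<1/2$ and $t=0$ otherwise, and let $\mathcal T=\{x:|x|\ge t\}$.

We fit the prior by minimum Kolmogorov distance, as in Deely and Kruse (1968), but use only the tails $\mathcal T$. Let $P_{-i}$ be the empirical distribution of the observations other than $X_i$. Choose $\hat G_i$ from a countable dense subset of $\mathcal G_d(\omega)$ so as to minimize, within $1/p$,
$$\sup_{\text{intervals }I\subset\mathcal T}\Big|P_{-i}(I)-\int_Im_G\Big|.$$
Let $\hat\mu_i$ be the projection of $\delta(X_i;\hat G_i)$ onto $[X_i-B,X_i+B]$.

The analysis rests on a deterministic comparison of two priors $G,\hat G\in\mathcal G_d(\omega)$. Write $m,\hat m$ for their marginal densities, and $a(x),\hat a(x)$ for their posterior medians projected onto $[x-B,x+B]$. Define
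$$Q(x)=\{\ell_G(x,\hat a)-\ell_G(x,a)\}+\{\ell_{\hat G}(x,a)-\ell_{\hat G}(x,\hat a)\},\qquad D=\int_{\mathcal T}|m-\hat m|+p^{-2}.$$
By convexity, both terms of $Q$ are nonnegative.

**Proposition 2.1.** *Let $K=4d$ and fix $\omega_0<1/2$. The following bounds hold uniformly over $G,\hat G\in\mathcal G_d(\omega)$.*

1. *For every $\omega$, $\int Q\lesssim\omega(D/\omega)^{1/K}+L^CD$.*
2. *If $\omega\le\omega_0$, then $\int Q\lesssim(1+L^C\omega^{1/4})\,\omega(D/\omega)^{1/(K-2)}+L^CD$.*
3. *If $d=1$ and $\omega\in(1/2,\omega_*)$ is fixed, then $\int Q\lesssim D^{1/3}+L^CD^{1/2}$.*
4. *If $d=1$ and $\omega\le\omega_0$, then $\int Q\lesssim\sqrt{\omega D}/t+L^CD$.*

**Remark 2.2.** The proposition does not depend on how $\hat G$ is obtained. A density estimation bound for a marginal maximum likelihood fit in $\mathcal G_d(\omega)$ can be inserted in the same way.

## 3 Appendix

### 3.1 Priors with matching moments

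Write $M_j(\lambda)=\int u^jd\lambda$. Let $\lambda$ be a linear combination of normal distributions. We call $\lambda$ *regular on $[j_0,2l)$* if:

- $M_j(\lambda)=0$ for $j_0\le j<2l$;
- the Jacobian of these moments with respect to the coefficients, centers and variances has full row rank;
- $M_{2l}(\lambda)\neq0$.

**Lemma 3.1.** *Let $\lambda$ be regular on $[j_0,2l)$. By perturbing its parameters and adding one positive and one negative component, one obtains a combination that is regular on $[j_0,2l+4)$. The changes in total variation and in the moments of order below $j_0$ can be made arbitrarily small.*

*Proof.* Add the component $b\varepsilon^{2l}N(c,\varepsilon^{-2})$. Its moments of order at most $2l+1$ are polynomials in $(b,c,\varepsilon)$. At $\varepsilon=0$ those of order below $2l$ vanish, and the next two equal $(2l-1)!!\,b$ and $(2l+1)!!\,bc$. Choose $b\ne0$ and $c$ to cancel $M_{2l}(\lambda)$ and $M_{2l+1}(\lambda)$.

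At $\varepsilon=0$ the enlarged Jacobian is block triangular and has full row rank. The implicit function theorem gives a nearby solution, still of full rank, for small $\varepsilon>0$. Its moment of order $2l+2$ is $(2l+1)!!\,b\varepsilon^{-2}+O(1)$, which has the sign of $b$. A second application of this step therefore adds a component of the opposite sign. ∎

For a nonzero combination of two normals with $j_0\le 2l-2$, the third condition of regularity follows from the first. Indeed, the density has the sign of a polynomial $P$ of degree at most two, and $\int u^{2l-2}P\,d\lambda>0$.

**Lemma 3.2.** *In each of the following cases there are distributions $U_0,U_1$ with strictly increasing distribution functions, different medians, and equal moments of orders below $k$.*

1. *$\omega>\omega_*$, $U_0,U_1\in\mathcal G_d(\omega)$ and $k=4d$.*
2. *$1/2<\omega<1$, $U_0,U_1\in\mathcal G_1(\omega)$ and $k=3$.*
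3. *$d\ge2$, $U_0,U_1$ are mixtures of $d$ normals with no atom, and $k=4d-2$.*

*Proof.* (1) For $1/3<y<1$, put $c'=(1+3y)/2$, $\tau'=c'(1-y)/2$ and
$$\lambda=wN(1,y)-(w/c')N(c',\tau').$$
The first three moments of each term are $w$, $w(1+y)$ and $w(1+3y)$. For $wN(c,\tau)$ we have
$$M_1=wc,\qquad M_2/M_1=c+\tau/c,\qquad M_3/M_1=c^2+3\tau. \tag{1}$$
The Jacobian determinant of (1) at $(w,1,y)$ is $1-3y\neq0$. Thus $\lambda$ is regular on $[1,4)$.

The two terms give $(0,\infty)$ the masses $w\Phi(y^{-1/2})$ and $(w/c')\Phi(c'/\sqrt{\tau'})$. At $y=1/3$ both equal $w\Phi(\sqrt3)$, and the derivative in $y$ of the logarithm of their ratio is
$$3/2-3^{3/2}\phi(\sqrt3)/\Phi(\sqrt3)>0.$$
For $y$ slightly above $1/3$ we can therefore choose $w<\omega$, close to $\omega_*$, such that the first mass exceeds $1/2$ and the second is below $1/2$. Both terms give $(-\infty,0)$ mass below $1/2$.

Apply Lemma 3.1 $d-1$ times, preserving these strict inequalities and keeping both total weights below $\omega$. Complete the $d$ positive components by an atom at zero to get $U_0$. Do the same with the $d$ negative components, with their signs reversed, to get $U_1$. Then $U_0$ has a positive median and $U_1$ has median zero.

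(2) With $c'=1+y/2$, take
$$U_0=(1-\omega)\delta_0+\omega N(1,y),\qquad U_1=(1-\omega/c')\delta_0+(\omega/c')N(c',c'y/2).$$
The first two moments agree. As $y\to0$, the medians are $1-q\sqrt y$ and $1-q\sqrt{y/2}+O(y)$, where $q=\Phi^{-1}\{1/(2\omega)\}>0$.

(3) For a positive multiple of $N(c,yc^2)$ with $c>0$,
$$\frac{M_3M_5}{M_4^2}=\Lambda(y):=\frac{(1+3y)(1+10y+15y^2)}{(1+6y+3y^2)^2},\qquad\frac{M_1M_5}{M_3^2}=\frac{1+10y+15y^2}{(1+3y)^2}.$$
Since $\Lambda(0)=\Lambda'(0)=1$ and $\Lambda(\infty)=0$, there are $0<y<y'$ with $\Lambda(y)=\Lambda(y')$ and $\Lambda'(y)\ne0$. Choose $w',c'>0$ so that $\lambda=N(1,y)-w'N(c',y'c'^2)$ has $M_3=M_4=0$. Then $M_5(\lambda)=0$ as well.

For the first component, the map from (coefficient, $c$, $y$) to $(M_3,M_4/M_3,\Lambda)$ has a nonsingular triangular Jacobian. So $\lambda$ is regular on $[3,6)$. The second ratio in the display has derivative $4/(1+3y)^3>0$, which forces $M_1(\lambda)\ne0$.

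After $d-2$ applications of Lemma 3.1 we have $\lambda=\lambda_0-\lambda_1$, regular on $[3,4d-2)$, with $M_1(\lambda)\neq0$. Each $\lambda_i$ is a positive combination of $d-1$ normals. Put
$$U_0=\{1-\alpha M_0(\lambda_0)\}N(\alpha b,\alpha v)+\alpha\lambda_0,\qquad U_1=\{1-\alpha M_0(\lambda_1)\}N(0,\alpha v')+\alpha\lambda_1.$$
The quantities $\alpha^{-1}M_j(U_0-U_1)$ are polynomials in $\alpha$ and the other parameters. At $\alpha=0$ they equal $b+M_1(\lambda)$ for $j=1$, $v-v'+M_2(\lambda)$ for $j=2$, and $M_j(\lambda)$ for $j\ge3$.

Choose $b\neq0$ and $v,v'>0$ so that the first two vanish. By the implicit function theorem, nearby parameters match all moments of order below $4d-2$ for small $\alpha>0$. Each $U_i$ is within $O(\alpha)$ of its first normal component in total variation. The medians are therefore $\alpha b+O(\alpha^{3/2})$ and $O(\alpha^{3/2})$, which differ. ∎

### 3.2 Proof of the lower bounds in Theorems 2.1 and 2.2

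*Step 1: a two point bound.* Let $G_0,G_1\in\mathcal G_d(\omega)$ satisfy
$$p\int(\sqrt{m_{G_0}}-\sqrt{m_{G_1}})^2\le1/4. \tag{2}$$
Let $H_j(x,a)$ be the right derivative of $\ell_{G_j}(x,a)$ in $a$. Suppose that for each $x$ in a set $\mathcal X$ there is an interval of length $\eta$ on which one of $H_0(x,\cdot),H_1(x,\cdot)$ is at least $h$ and the other is at most $-h$. By convexity,
$$\sum_{j=0}^1\{\ell_{G_j}(x,a)-\min\ell_{G_j}(x,\cdot)\}\ge h\eta\qquad\text{for all }a\in\mathbb R,\ x\in\mathcal X .$$
Given the other observations, $\hat\mu_i$ is a function of $X_i$. By (2), the two laws of those observations are within $1/2$ in total variation. Integrating against the minimum of their densities and summing over $i$ gives
$$\mathcal R_d(p,\omega)\ge p\,|\mathcal X|\,h\eta/4, \tag{3}$$
where $|\mathcal X|$ is the Lebesgue measure of $\mathcal X$.

*Step 2: matching moments.* Let $Y_j\sim U_j$, $j=0,1$, be fixed finite mixtures of normals and atoms with equal moments of orders below $k\ge2$. Let $g_j$ be the density of $\epsilon_1+\varepsilon Y_j$, with independent summands. After a common translation, the $U_j$ have mean zero. Jensen's inequality then gives $g_0\gtrsim\phi$, and the Hermite expansion gives, for small $\varepsilon$,
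$$\int(\sqrt{g_0}-\sqrt{g_1})^2\lesssim\int\frac{(g_0-g_1)^2}{\phi}=\sum_{l\ge k}\frac{\varepsilon^{2l}M_l(U_0-U_1)^2}{l!}\lesssim\varepsilon^{2k}. \tag{4}$$
The last step uses $M_l(U_j)^2\le C^ll!$.

*Step 3: $\omega>1/2$.* Take the pair in part 1 or 2 of Lemma 3.2. Let $G_j$ be the law of $\varepsilon Y_j$, where $\varepsilon$ is a small multiple of $p^{-1/(2k)}$. Then (2) follows from (4). Writing $U_j(a)$ for the distribution function, we have
$$H_j(x,\varepsilon a)=\phi(x)\{2U_j(a)-1+O(\varepsilon)\},\qquad|x|\le1.$$
Let $a$ range over a closed interval strictly between the two medians. Then (3) gives $\mathcal R_d\gtrsim p^{1-1/(2k)}$, with $k=4d$ or $k=3$.

*Step 4: $\omega<1/2$.* Let $G_j$ be the mixture of $\delta_0$ and the law of $z+\varepsilon Y_j$, with weights $1-\omega$ and $\omega$. Take $\varepsilon$ to be a small multiple of $s^{-1/(2k)}$. Joint convexity of the squared Hellinger distance and (4) give (2). For $|y|\le1$ and $z+\varepsilon a>0$,
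$$H_j(z+y,z+\varepsilon a)=\omega\phi(y)\{\pi(y)+2U_j(a)-1+O(\varepsilon)\},\qquad\pi(y)=\frac{1-\omega}{\omega}e^{-z^2/2-zy}.$$

For $d\ge2$, use part 3 of Lemma 3.2 and take $z$ so large that $\pi(y)\le\varepsilon$ on $[-1,1]$. Then (3) gives $\mathcal R_d\gtrsim s\varepsilon\asymp s^{1-1/(8d-4)}$.

For $d=1$, take $U_0=N(0,4)$, $U_1=N(0,1)$ and $k=2$. Choose $z>0$ with $\pi(0)=0.6$. Then $z\ge1$, $z\asymp\sqrt{\log(p/s)}$, and $0.5\le\pi(y)\le0.6$ for $0\le y\le0.18/z$. For $-1.2\le a\le-1$ we have $2U_0(a)-1\ge-0.46$ and $2U_1(a)-1\le-0.68$. Hence (3) gives $\mathcal R_1\gtrsim s\varepsilon/z\asymp s^{3/4}/\sqrt{\log(p/s)}$. ∎

### 3.3 Sign changes and test functions

We say that a signed measure $\lambda$ has at most $k$ sign changes on an interval if $P\lambda\ge0$ there for some $P(u)=\pm\prod_{j\le k'}(u-z_j)$ with $k'\le k$. The roots are real and may be repeated. Roots outside the interval can be discarded.

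Kalai, Moitra and Valiant (2010) prove that a nontrivial linear combination of $n$ normal densities with distinct variances has at most $2n-2$ zeros. By perturbation, any combination of $n$ normal densities has at most $2n-2$ sign changes.

Put $\nu=G-\hat G$ and $d\nu_x(u)=\phi(x-u)\,d\nu(u)$. The density $f$ of the continuous part of $\nu$ has at most $K-2$ sign changes. A factor $u^2$ removes the atom, so $\nu$ and $\nu_x$ have at most $K$ sign changes. Also $|\nu|(\mathbb R)\le3\omega$.

**Lemma 3.3.** *If a finite signed measure $\lambda$ on a compact subinterval of $[-2,2]$ has at most $k\le K$ sign changes, then*
$$\Big|\int\psi\,d\lambda\Big|\lesssim\|\psi\|_{C^k}\max_{0\le j\le k}|M_j(\lambda)|.$$

*Proof.* Newton interpolation at the roots of $P$ gives $\psi=\psi_0+P\psi_1$, where $\psi_0$ is a polynomial of degree below $k'$ and $\psi_1$ is, up to sign, a divided difference. The coefficients of $\psi_0$ and the supremum of $|\psi_1|$ are $O(\|\psi\|_{C^k})$. Since $P\lambda\ge0$, we have $|\int P\psi_1d\lambda|\le\|\psi_1\|_\infty\int P\,d\lambda$. The coefficients of $P$ are bounded, and the result follows. ∎

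For nonzero $x\in\mathcal T$, define
$$\Delta(x)=\int_0^1|m-\hat m|(x+y\operatorname{sign}x)\,dy,$$
$$\mathcal E(x)=\Delta(x)+\int_{|u-x|>B}(1+|u-x|)^4\phi(x-u)\,d(G+\hat G)(u).$$
Then $\Delta(x)\le D$ and $\int_{\mathcal T}\Delta\le\int_{\mathcal T}\mathcal E\lesssim D$.

**Lemma 3.4.** *If $R\ge1$ and $\psi$ is supported in $[x-R,x+R]$, then*
$$\Big|\int\psi\,d\nu_x\Big|\lesssim R^{K+1}\|\psi\|_{C^K}\Delta(x).$$

*Proof.* By reflection, assume $x>0$. Let $h_0=1/\{(K+1)R\}$. By averaging, some $h\in[h_0/2,h_0]$ satisfies $\sum_{j=1}^{K+1}|m-\hat m|(x+jh)\lesssim R\Delta(x)$. With $y=e^{h(u-x)}$,
$$\int y^j\,d\nu_x=e^{j^2h^2/2}(m-\hat m)(x+jh).$$
Let $\lambda$ be the image of $y(1+y)^K\nu_x$ under the increasing map $u\mapsto v=y/(1+y)\in(0,1)$. It has at most $K$ sign changes. For $0\le j\le K$, its moments $\int y^{j+1}(1+y)^{K-j}d\nu_x$ are $O(R\Delta(x))$.

As a function of $v$, $\psi(u)/\{y(1+y)^K\}$ is supported where $|\log y|\le1$, and its $C^K$ norm is $O(R^K\|\psi\|_{C^K})$. Apply Lemma 3.3. ∎

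Using a smooth cutoff equal to one on $[x-B,x+B]$, we deduce that
$$\max_{0\le j\le K}|\psi^{(j)}(u)|\le L^C(1+|u-x|)^4\ \text{ for all }u\quad\Longrightarrow\quad\Big|\int\psi\,d\nu_x\Big|\le L^C\mathcal E(x). \tag{5}$$

It remains to handle the corner of the absolute loss. Fix a smooth function $S$ with $S(v)=|v|$ for $|v|\ge1$, and put
$$T(x,a)=\Big|\int\{|u-a|-S(u-a)\}\,d\nu_x(u)\Big|.$$

**Lemma 3.5.** *Let $0<\kappa\le1$, $2\le k\le K$ and $J=[a-2\kappa,a+2\kappa]$. Suppose that $\nu_x-\rho$ has at most $k$ sign changes on $J$ for some finite signed measure $\rho$. Put $V=|\nu_x|(J)$ and $Z=(1+|a-x|)^{K+1}\Delta(x)+|\rho|(J)$. Then*
$$T(x,a)\lesssim\kappa^{-2K}\big(V^{1-1/k}Z^{1/k}+Z\big).$$

*Proof.* Write $S_\eta(v)=\eta S(v/\eta)$. For $0<\eta\le\kappa$ and $v=u-a$, decompose
$$|v|-S=(|v|-S_\eta)+(S_\eta-S_\kappa)+(S_\kappa-S).$$
The first term contributes $O(\eta V)$. By Lemma 3.4, the third contributes $O(\kappa^{-K}Z)$.

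The second term is bounded, is supported in $|v|\le\kappa$, and has $C^k$ norm $O(\eta^{1-k})$. Take $\chi\ge0$ supported in $J$, bounded, equal to one on $[a-\kappa,a+\kappa]$, and with $\|\chi\|_{C^K}\lesssim\kappa^{-K}$. By Lemma 3.4, the moments of $\chi(\nu_x-\rho)$ about $a$ of order at most $k$ are $O(\kappa^{-K}Z)$. Lemma 3.3 then bounds the contribution of the second term by $O(\eta^{1-k}\kappa^{-K}Z+|\rho|(J))$.

Take $\eta=\kappa\min\{1,(Z/V)^{1/k}\}$, or let $\eta\to0$ if $Z=0$. ∎

Call the pair $(G,\hat G)$ *concentrated* if all $2d$ normal components satisfy $|c_j|\le1/L$ and $\sqrt{\tau_j}\le1/L$. For every other pair, two sign changes can be removed even near the atom.

**Lemma 3.6.** *Suppose that the pair is not concentrated, $|a|<3$ and $|a-x|\le B$. With $V=|\nu_x|([-4,4])$ and $Z=\Delta(x)+p^{-3}$,*
$$T(x,a)\le L^C\big(V^{1-1/(K-2)}Z^{1/(K-2)}+Z\big).$$

*Proof.* By continuity we may assume that the $2d$ variances are distinct. Take $\kappa=L^{-3}$. By Lemma 3.5, it suffices to find $\rho$ with $|\rho|(J)\le L^CZ$ such that $\nu_x-\rho$ has at most $K-2$ sign changes on $J$.

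*Case 1: $|a|\ge1/(4L)$.* The atom lies outside $J$, so $\rho=0$ works.

*Case 2: some component has $|c_j-a|\ge L\sqrt{\tau_j}+3\kappa$.* Let $\rho$ be its contribution to $\nu_x$. Then $|\rho|(J)\le e^{-L^2/2}\le p^{-3}$. The other $2d-1$ components and the atom give at most $K-2$ sign changes.

*Case 3: neither holds.* Since the pair is not concentrated, the component $N(c,\tau)$ of largest variance has $\sqrt\tau\ge1/(2L^2)$. Let $g$ be its density and $\alpha$ its coefficient in $f$. Then $f/g\to\alpha$ at $\pm\infty$. Since $|c-a|<L\sqrt\tau+3\kappa$, the logarithmic derivative of $g(u)\phi(x-u)$ is $O(L^3)$ on $[a-3\kappa,a+3\kappa]$. So this function varies there by a bounded factor.

Each of $[a-3\kappa,a-2\kappa]$ and $[a+2\kappa,a+3\kappa]$ contains an open interval of length $\kappa/K$ that avoids the origin and on which $f$ does not change sign. Applying Lemma 3.4 to nonnegative bumps on these intervals gives points $a_-$ and $a_+$ in them with $|f(a_\pm)|\phi(x-a_\pm)\le L^C\Delta(x)$. Thus
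$$|f(a_\pm)/g(a_\pm)|<b:=L^CZ/\{g(a)\phi(x-a)\}.$$

Let $\alpha'$ be the projection of $\alpha$ onto $[-b,b]$. If $\alpha'=\alpha$, then $f-\alpha'g$ involves only $2d-1$ normals. Otherwise its sign at $a_\pm$ is opposite to its sign near $\pm\infty$, so two of its at most $K-2$ sign changes occur outside $J$. In both cases it has at most $K-4$ sign changes on $J$, and the atom adds at most two. Take $d\rho=\alpha'g(u)\phi(x-u)\,du$. ∎

### 3.4 Proof of Proposition 2.1

If $|x|<t$, then $(1-\omega)\phi(x)>\omega\phi(0)$, so both posterior medians vanish and $Q(x)=0$. For $x\in\mathcal T$ we have $Q(x)=\int(|\hat a-u|-|a-u|)\,d\nu_x(u)$. Together with (5), this gives
$$Q\le(m+\hat m)|a-\hat a|\le2B(m+\hat m),\qquad Q\le T(x,a)+T(x,\hat a)+L^C\mathcal E. \tag{6}$$
Note that $Q$, $D$ and $\mathcal E$ are symmetric in $G$ and $\hat G$.

*Step 1: proof of part 1.* Let $\Psi(x)=\int(1+|u-x|)^{K+1}d|\nu_x|(u)$, so that $\int\Psi\lesssim\omega$. Whenever Lemma 3.5 applies with $\kappa=1$, $\rho=0$ and $|a-x|\le B$, it gives
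$$T(x,a)\lesssim\Psi(x)^{1-1/k}\Delta(x)^{1/k}+L^C\Delta(x). \tag{7}$$
Here we used $(1+|a-x|)^{K+1}V\lesssim\Psi(x)$ and $1/k\le1-1/k$. The choice $k=K$ is always allowed. Part 1 follows from (6) and Hölder's inequality.

*Step 2: proof of part 2.* Suppose first that the pair is not concentrated. For $|a|\ge3$, (7) holds with $k=K-2$. For $|a|<3$ we use Lemma 3.6. In that case $|x|\le B+3$, and over such $x\in\mathcal T$ we have $\int Z\lesssim D$. Also $V\lesssim\omega e^{-x^2/3}$, so $\int_{\mathcal T}V\lesssim\omega e^{-t^2/4}\lesssim\omega^{3/2}$. The same bounds apply to $\hat a$. Hölder's inequality yields, for every $\omega$,
$$\int Q\lesssim(1+L^C\omega^{1/4})\,\omega(D/\omega)^{1/(K-2)}+L^CD. \tag{8}$$

Now suppose that the pair is concentrated. By (6), $\int_{|x|>B}Q\le p^{-2}\le D$. Uniformly over $|x|\le B$,
$$\int|e^{xu-u^2/2}-1|\,d(G+\hat G)(u)=o(1).$$
So each posterior is within $o(1)$ of its prior in total variation. If $\omega\le\omega_0$, both medians therefore vanish on $[-B,B]$. This proves part 2.

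*Step 3: proof of part 3.* By (8), we need only consider a concentrated pair for which one of the medians is nonzero somewhere in $[-B,B]$. By symmetry and reflection, assume that the median under $G=(1-w)\delta_0+wN(c,\tau)$ is positive at such a point. With $z=c/\sqrt\tau$, Step 2 gives
$$w\Phi(z)\ge1/2-o(1). \tag{9}$$
Since $w\le\omega<\omega_*$, it follows that $w\ge1/3$, that $c>0$, and that $y=z^{-2}$ is at most a constant smaller than $1/3$.

Apply Lemma 3.4 at $x=1$ to $u^j\chi(u)/\phi(1-u)$, where $\chi$ is a fixed cutoff equal to one on $[-1,1]$. For a concentrated pair the omitted tails are $O(p^{-2})$, so
$$|M_j(\nu)|\lesssim D,\qquad j=1,2,3.$$

We claim that the Wasserstein distance satisfies $W_1(G,\hat G)\lesssim D^{1/3}$. Let $\xi=D/c^3$ and let $\xi_0$ be a small constant. If $\xi\ge\xi_0$, both priors have second moment $O(D^{2/3})$, and the claim follows.

If $\xi<\xi_0$, rescale both priors by $1/c$. Since $c\le1$, their first three moments now differ by $O(\xi)$. By (1), the rescaled center $\hat c$ is a root of
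$$2u^2-3\{1+y+O(\xi)\}u+\{1+3y+O(\xi)\}.$$
The unperturbed roots $1$ and $(1+3y)/2$ are separated by a constant, so $\hat c$ is within $O(\xi)$ of one of them. If it were the second, (9) would give
$$\hat w=\frac{2w}{1+3y}+O(\xi)\ge\frac{1-o(1)}{(1+3z^{-2})\Phi(z)}-O(\xi)\ge\omega_*-o(1)-O(\xi).$$
The last inequality holds because $(1+3z^{-2})\Phi(z)$ has derivative $z^{-3}\{(z^3+3z)\phi(z)-6\Phi(z)\}<0$ on $[\sqrt3,\infty)$. For small $\xi_0$ this contradicts $\hat w\le\omega$.

Hence $(\hat w,\hat c,\hat\tau)=(w,1,y)+O(\xi)$. On the original scale, $W_1(G,\hat G)\lesssim c\sqrt\xi\le c\,\xi^{1/3}=D^{1/3}$, as claimed.

For $|x|\le B$, both posterior medians lie in $[-1,1]$, so $|a-\hat a|\le2$. The function $u\mapsto(|\hat a-u|-|a-u|)\phi(x-u)$ then has derivative at most $2(1+|x-u|)\phi(x-u)$ in absolute value. Integrating by parts in $u$ and then integrating over $x$ gives $\int_{|x|\le B}Q\lesssim W_1(G,\hat G)$. This proves part 3.

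*Step 4: proof of part 4.* Fix $x\in\mathcal T$ and write
$$\phi(x-\cdot)\,G=\gamma\delta_0+\beta N(\theta,\sigma^2),$$
with hats for $\hat G$. Here $\sigma,\hat\sigma<1$. If $\beta\le\gamma$ and $\hat\beta\le\hat\gamma$, then $Q(x)=0$. So assume by symmetry that $\beta>\gamma$. Then
$$\delta(x;G)=\operatorname{sign}(\theta)(|\theta|-\sigma q)_+,\qquad q=\Phi^{-1}\{(1+\gamma/\beta)/2\}. \tag{10}$$
Put $r=|\theta-x|=|x-c|/(1+\tau)$. We have
$$\beta\le\omega e^{-r^2/2},\qquad x\theta\ge t^2/2\gtrsim1. \tag{11}$$
The first bound follows from $\beta=w(1+\tau)^{-1/2}\phi(r\sqrt{1+\tau})$. The second follows from Jensen's inequality:
$$\frac{w}{1-w}=\frac\beta\gamma\int e^{-xu+u^2/2}\,dN(\theta,\sigma^2)(u)\ge e^{-x\theta}.$$

Let $C_1$ be a large constant. If $\beta\le L^{C_1}\mathcal E$, then (5) with $\psi=1$ and (6) give $Q\le L^C\mathcal E$. So assume $\beta>L^{C_1}\mathcal E$. Then $r\le B$, since otherwise $\mathcal E\ge\beta/2$. We claim that, with $C$ independent of $C_1$,
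$$|\beta-\hat\beta|+(1+|x|)|\gamma-\hat\gamma|+\beta|\theta-\hat\theta|\le L^C\mathcal E. \tag{12}$$

If $|x|>B$, then $(1+|x|)^4(\gamma+\hat\gamma)\le\mathcal E$. In this case (12) follows from (5) with $\psi=1$ and $\psi=u-\theta$.

If $|x|\le B$, then $1/L\le|\theta|\le2B$ by (11). Let $n_j=\beta M_j\{N(\theta,\sigma^2)\}$ and $b_j=n_j/n_1$. By (5), $|n_j-\hat n_j|\le L^C\mathcal E$ for $1\le j\le4$. Direct calculation gives
$$\theta=\frac{3b_2b_3-2b_4}{3b_2^2-2b_3},\qquad3b_2^2-2b_3=\theta^2+\frac{3\sigma^4}{\theta^2}\ge L^{-2},\qquad\beta=\frac{n_1}{\theta}.$$
The same identities hold with hats, since $\hat n_1\neq0$ for large $C_1$. The quantities $n_j/\beta$ are bounded by $L^C$, and $|n_1|/\beta\ge1/L$. The mean value theorem therefore gives the bounds on $\theta-\hat\theta$ and $\beta-\hat\beta$ in (12). The bound on $\gamma-\hat\gamma$ then follows from (5) with $\psi=1$.

By (12), every $2$-Lipschitz $\psi$ with $|\psi(x)|\le2B$ satisfies
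$$\int\psi\,d\nu_x=\beta\int\psi\,d\{N(\theta,\sigma^2)-N(\theta,\hat\sigma^2)\}+O(L^C\mathcal E). \tag{13}$$
It follows that
$$Q\lesssim\gamma|\sigma-\hat\sigma|+L^C\mathcal E. \tag{14}$$
For $\gamma\ge\beta/2$, this follows from (13) with $\psi=|\hat a-u|-|a-u|$. For $\gamma<\beta/2$, we have $\hat\gamma/\hat\beta\le3/4$, $q\lesssim\gamma/\beta$ and $|q-\hat q|\le L^C\mathcal E/\beta$. By (10),
$$|a-\hat a|\le|\theta-\hat\theta|+q|\sigma-\hat\sigma|+|q-\hat q|,$$
and (14) follows from the first bound in (6).

To bound $\sigma-\hat\sigma$, take $\psi=|u-\theta|$ in (13) and apply (5) to $S(u-\theta)$. This gives $\beta|\sigma-\hat\sigma|\lesssim T(x,\theta)+L^C\mathcal E$. Lemma 3.5 applies at $a=\theta$ with $k=2$, $\rho=0$ and $\kappa=\min(1,|\theta|/3)$. Here $V\lesssim\beta$. Also $1/\kappa\lesssim1+r$, because (11) gives $1/|\theta|\lesssim|x|\le r+3$ when $|\theta|<3$. Since $\Delta\le D$,
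$$\beta|\sigma-\hat\sigma|\lesssim(1+r)^C\sqrt{\beta D}+L^C\mathcal E.$$

Insert this in (14). Using $\gamma\beta^{-1/2}\le(\gamma\beta)^{1/4}$, $\gamma\le\phi(x)$ and (11), we obtain in every case
$$Q(x)\lesssim\{\omega\phi(x)\}^{1/4}\sqrt D+L^C\mathcal E(x).$$
Finally, $\int_{\mathcal T}\phi^{1/4}\lesssim e^{-t^2/8}/t\lesssim\omega^{1/4}/t$. This proves part 4. ∎

### 3.5 Proof of the upper bounds in Theorems 2.1 and 2.2

Take $\hat G=\hat G_i$, which is independent of $(\mu_i,X_i)$. Projection onto $[X_i-B,X_i+B]$ increases the risk of the oracle by at most $\mathbb E(|\epsilon_i|-B)_+\le p^{-2}$. So the regret of the $i$th coordinate is at most $\mathbb E\int Q+p^{-2}$.

If $\omega<1/2$, then $\int_{\mathcal T}m\le\omega+e^{-t^2/2}\le3\omega$. For $\omega\ge1/2$ the bound $3\omega$ is trivial. The number of other observations in $\mathcal T$ is therefore binomial with mean at most $3s$. Conditioning on this number and applying the Dvoretzky–Kiefer–Wolfowitz inequality gives
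$$\mathbb E\sup_{I\subset\mathcal T}\Big|P_{-i}(I)-\int_Im\Big|\lesssim\frac{\sqrt s}{p}.$$
By the choice of $\hat G_i$, the same bound holds for $\mathbb E\sup_{I\subset\mathcal T}|\int_I(m-\hat m)|$.

The difference $m-\hat m$ is a combination of $2d+1$ normal densities. So $\mathcal T$ splits into at most $K+2$ intervals on which it does not change sign, and $\mathbb ED\lesssim\sqrt s/p$.

By Jensen's inequality, the four parts of Proposition 2.1 bound the total regret, under their respective conditions, by constant multiples of

1. $s^{1-1/(8d)}+L^C\sqrt s$;
2. $(1+L^C\omega^{1/4})\,s^{1-1/(8d-4)}+L^C\sqrt s$;
3. $p^{5/6}+L^Cp^{3/4}$;
4. $s^{3/4}/t+L^C\sqrt s$.

For $\omega\le\omega_0$ we have $t\asymp\sqrt{\log(p/s)}$. Taking $A$ large enough gives all the stated upper bounds. ∎

## References

Deely, J. J. and Kruse, R. L. (1968). Construction of sequences estimating the mixing distribution. *Ann. Math. Statist.* 39, 286–288.

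Hardt, M. and Price, E. (2015). Tight bounds for learning a mixture of two Gaussians. *Proc. 47th STOC*. arXiv:1404.4997.

Ho, N. and Nguyen, X. (2016). Convergence rates of parameter estimation for some weakly identifiable finite mixtures. *Ann. Statist.* 44, 2726–2755.

Jiang, W. and Zhang, C.-H. (2009). General maximum likelihood empirical Bayes estimation of normal means. *Ann. Statist.* 37, 1647–1684.

Johnstone, I. M. and Silverman, B. W. (2004). Needles and straw in haystacks: empirical Bayes estimates of possibly sparse sequences. *Ann. Statist.* 32, 1594–1649.

Kalai, A. T., Moitra, A. and Valiant, G. (2010). Efficiently learning mixtures of two Gaussians. *Proc. 42nd STOC*, 553–562.

Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Statist.* 48, 1981–2007.

Xie, Z. (2026). Nonparametric empirical Bayes confidence intervals. arXiv:2605.08551.

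Zhang, X. and Bhattacharya, A. (2017). Empirical Bayes, SURE and sparse normal mean models. arXiv:1702.05195.

*Separation-dependent minimax rates for finite location-scale Gaussian mixtures.* arXiv:2612.46005.

*Minimax Wasserstein rates for Gaussian mixtures with component-specific covariances.* arXiv:2612.49006.
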